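# Random and learned features in deep Bayesian linear regression at any temperature, with any subset of layers trained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zavatone-Veth, Tong, and Pehlevan used the replica method to compute learning curves of deep linear random feature models and deep linear Bayesian neural networks, at zero temperature and for isotropic Gaussian data. We prove a single learning curve that contains both results. It holds at every temperature, for correlated and non-Gaussian covariates, and for every choice of which layers are trained. Frozen layers between two trained layers are asymptotically indistinguishable from trained ones, up to a sharp threshold that we compute. At zero temperature, we prove that learned features outperform random features at every depth and all widths that permit interpolation, and we determine which layers are best trained. At positive temperature, the two models generally differ at first order in the inverse width, random features can generalize better, and a finite network width can be optimal. With three or more trained layers, the learning curve can be discontinuous.

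## I. Introduction

Deep linear models give a setting in which the benefit of learning features can be computed exactly. Zavatone-Veth, Tong, and Pehlevan [1] compared two such models with the same architecture: a random feature (RF) model, in which only the readout is trained, and a neural network (NN), in which every layer is. They obtained both learning curves under a replica-symmetric (RS) *Ansatz*, for isotropic Gaussian covariates and vanishing likelihood variance. The two curves agree to first order in the inverse width, and the best NN is always as wide or as narrow as possible. They showed that the NN has the smaller error when there is one hidden layer or the widths are large, and left the possibility of replica symmetry breaking open.

Later work treated the two models separately. Hanin and Zlokapa [3] solved the interpolating NN rigorously, including limits of large depth. The RF model is an instance of ridge regression, whose asymptotics are now known for structured data [6–10]. For the NN at positive temperature, there are exact finite-size integral representations [4,5] and non-rigorous saddle-point equations [1,2,11].

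In this work, we treat the RF and NN models as two members of one family, indexed by the set of trained layers. We prove that the posterior of every member is governed by the global minimum of an explicit function of one variable (Theorem 1). No *Ansatz* is used. Letting the temperature vanish recovers the formulas of [1] and extends them to the whole family (Theorem 2). We then show that the advantage of learned features for interpolation holds at all depths and widths, while several other conclusions of [1] are special to zero temperature. All proofs are in the appendices.

## II. Problem setting

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A scalar added to a matrix stands for that multiple of the identity.

### A. Models and priors

We consider models $f_{\mathbf w}(\mathbf x)=\mathbf w^\top\mathbf x/\sqrt d$ with end-to-end weights

$$
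\mathbf w=\frac{\sigma}{\sqrt{n_1\cdots n_\ell}}\,\mathbf U_1\cdots\mathbf U_{\ell+1},\qquad \mathbf U_l\in\mathbb R^{n_{l-1}\times n_l},
$$

where $\sigma>0$, $n_0=d$, and $n_{\ell+1}=1$. All matrix elements are independent standard Gaussians under the prior.

A non-empty set $\mathcal S=\{t_1<\dots<t_m\}\subseteq\{1,\dots,\ell+1\}$ lists the *trained* layers. The other layers are drawn once and then *frozen*. We write $k=t_1-1$ for the number of frozen layers that precede the first trained one. The RF model has $\mathcal S=\{\ell+1\}$, the NN has $\mathcal S=\{1,\dots,\ell+1\}$, and simple linear regression (LR) has $\ell=0$.

### B. Data model and posterior

The $p$ training examples are

$$
\mathbf x_\mu=\boldsymbol\Sigma^{1/2}\mathbf z_\mu,\qquad y_\mu=\mathbf w_*^\top\mathbf x_\mu/\sqrt d+\eta\,\xi_\mu .
$$

The elements of the vectors $\mathbf z_\mu$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. The $\xi_\mu$ are independent standard Gaussians.

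The covariance $\boldsymbol\Sigma\succeq0$ and the vector $\mathbf u_*=\boldsymbol\Sigma^{1/2}\mathbf w_*/\sqrt d$ are deterministic, with norms bounded in $d$. If $(x_i,\mathbf e_i)$ are the eigenpairs of $\boldsymbol\Sigma$, we assume the weak limits

$$
\frac1d\sum_i\delta_{x_i}\to\rho\ne\delta_0,\qquad \sum_i(\mathbf e_i^\top\mathbf u_*)^2\delta_{x_i}\to\nu,
$$

with $\eta^2+\nu(\mathbb R)>0$. We call the data *isotropic* if $\boldsymbol\Sigma=\mathbf I$ and $\|\mathbf w_*\|^2=d$, so that $\rho=\nu=\delta_1$.

At temperature $T=1/\beta>0$, the posterior has partition function

$$
\mathcal Z=\mathbb E_{\mathcal W}\exp\Big(-\frac1{2T}\sum_{\mu=1}^p[f_{\mathbf w}(\mathbf x_\mu)-y_\mu]^2\Big),
$$

where $\mathbb E_{\mathcal W}$ is the prior average over the trained layers. Posterior averages are written $\langle\cdot\rangle$. The data and the frozen layers form the quenched disorder, with expectation $\mathbb E_{\mathcal D}$.

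### C. Generalization error in the thermodynamic limit

We let $d\to\infty$ at fixed depth, with $p/d\to\alpha$ and $n_l/d\to\gamma_l$ in $(0,\infty)$. The error of a weight vector and the learning curve are

$$
\mathcal E(\mathbf w)=\frac1d(\mathbf w-\mathbf w_*)^\top\boldsymbol\Sigma(\mathbf w-\mathbf w_*),\qquad \epsilon=\lim_{d\to\infty}\mathbb E_{\mathcal D}\langle\mathcal E(\mathbf w)\rangle .
$$

As in [1], zero temperature means that $T\downarrow0$ after $d\to\infty$. In almost-sure statements, the systems for different $d$ are independent.

## III. Learning curves at arbitrary temperature

Each model is a mixture of Gaussian linear models over a scalar prior variance $s$, which we call the *scale*. The learning curve involves two functions of $s$. One describes the data and the first $k$ layers, and the other describes the remaining layers.

### A. Data and random features

For $\tau>0$, let

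$$
D=\int\frac{x\,d\rho(x)}{x+\tau},\qquad g=\eta^2+\int\frac{\tau\,d\nu(x)}{x+\tau},\qquad e=-\tau\frac{dD}{d\tau},\qquad h=\tau\frac{dg}{d\tau}.
$$

Values at $\tau=0$ are understood as limits. Put $D_{\max}=\min\{\rho((0,\infty)),\gamma_1,\dots,\gamma_k\}$, and let $\tau_0\ge0$ solve $D(\tau_0)=\min\{\alpha,D_{\max}\}$. For $\tau>\tau_0$, define

$$
a=\alpha-D,\qquad \psi=\prod_{l=1}^k\Big(1-\frac D{\gamma_l}\Big),\qquad \chi=1+\sum_{l=1}^k\frac e{\gamma_l-D},\qquad \Delta=\chi a+e .
$$

The relation

$$
s=\frac{T}{\tau a\psi}\tag{1}
$$

is a decreasing bijection from $(\tau_0,\infty)$ onto $(0,\infty)$, with $d\log s/d\log\tau=-\Delta/a$. We use it to regard all of these quantities as functions of $s$. Writing $\gamma_0=\alpha$, set

$$
\epsilon_b(s)=\frac{\alpha(\chi g-h)}{\Delta}-\eta^2,\qquad \epsilon_v(s)=\frac{TD}{a},\tag{2}
$$

$$
L(s)=L_0(s)+\frac{ag}{T},\qquad L_0(s)=\int\log\Big(1+\frac x\tau\Big)d\rho(x)-\sum_{l=0}^k\Big[D+\gamma_l\log\Big(1-\frac D{\gamma_l}\Big)\Big].
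$$

We have $L_0(0+)=0$, and differentiation gives

$$
sL_0'(s)=D,\qquad sL'(s)=D-M,\qquad M\equiv\frac{a(eg+ah)}{T\Delta}>0 .\tag{3}
$$

### B. Trained layers and the frozen layers between them

For $j=1,\dots,m-1$, let

$$
P_j(A)=\prod_{l=t_j}^{t_{j+1}-1}\Big(1+\frac A{\gamma_l}\Big),
$$

and let $A_j$ be the positive root of

$$
\sum_{l=t_j}^{t_{j+1}-1}\frac{A}{\gamma_l+A}=1 .
$$

If $t_{j+1}=t_j+1$ there is no root, and we set $A_j=\infty$. With $\gamma_*=\min\{\gamma_l:t_1\le l<t_m\}$, define

$$
\Pi(A)=\prod_{j=1}^{m-1}P_j\big(\min\{A,A_j\}\big)\max\Big\{1,\frac A{A_j}\Big\},\qquad A>-\gamma_* .\tag{4}
$$

For $m\ge2$, this is a $C^1$ bijection onto $(0,\infty)$ with positive derivative. We then define $A(s)$ and $I(s)$ by

$$
s=\sigma^2\,\Pi(A(s)),\qquad I(s)=\int_{\sigma^2}^sA(s')\frac{ds'}{s'} .\tag{5}
$$

For $m=1$, we set $\Pi\equiv1$, $\gamma_*=\infty$, $I(\sigma^2)=0$, and $I=\infty$ elsewhere.

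### C. The learning curve

Let $\mathcal M$ be the set of global minimizers of $\Phi=L+I$. It is non-empty and compact, because $L$ is continuous and non-negative and $I$ has compact sublevel sets in $(0,\infty)$.

**Theorem 1.** *Fix $T>0$ and any non-empty set $\mathcal S$ of trained layers.*

1. *Almost surely, $-(2/d)\log\mathcal Z\to\min\Phi$. Almost surely, every neighborhood of $\{\epsilon_b(s)+\epsilon_v(s):s\in\mathcal M\}$ contains $\mathcal E(\mathbf w)$ with posterior probability tending to one.*
2. *If $\mathcal M=\{s_\star\}$, then $\langle\mathcal E(\mathbf w)\rangle$ converges almost surely and in $L^1$ to*
$$
\epsilon=\epsilon_b(s_\star)+\epsilon_v(s_\star).
$$
*In the same senses, the error $\mathcal E(\langle\mathbf w\rangle)$ of the posterior mean converges to $\epsilon_b(s_\star)$. Almost surely, the overlap $d^{-1}(\mathbf w^1-\mathbf w_*)^\top\boldsymbol\Sigma(\mathbf w^2-\mathbf w_*)$ of two independent posterior samples converges to $\epsilon_b(s_\star)$ in posterior probability.*
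3. *With the other parameters fixed, $\mathcal M$ is a single point for all but countably many $\sigma$.*

The proof occupies Appendices A–C. Concentration of the overlap is the replica symmetry that was assumed in [1].

For $m\ge2$, every minimizer satisfies

$$
A=M-D .\tag{6}
$$

This equation can have several solutions (§V C), and the theorem identifies the relevant one. Below, statements about the error at parameters where $\mathcal M$ is not a single point refer to $\epsilon_b+\epsilon_v$ at any minimizer.

For the NN, the theorem extends to diverging depth. If $\min_l n_l/d\to\infty$ and $\sum_{l=1}^{\ell} d/n_l\to\delta\in(0,\infty)$, it holds with $\Pi(A)=\exp(\delta A)$ (Appendix C). This carries the corresponding regime of [3] to positive temperature.

### D. A freezing transition

Below the thresholds $A_j$, the function (4) does not depend on whether the layers between $t_1$ and $t_m$ are trained.

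**Corollary 1.** *Let $\ell\ge1$, let $\mathcal S$ contain $1$ and $\ell+1$, and put $A_c=\min_jA_j$. Suppose that the NN has a unique minimizer $s_{\rm NN}$, with corresponding value $A_{\rm NN}$ in (5).*

1. *If $A_{\rm NN}\le A_c$, then $s_{\rm NN}$ is the unique minimizer for $\mathcal S$, and the two models have the same limiting free energy and errors.*
2. *If $A_{\rm NN}>A_c$, then $s_{\rm NN}$ is not a minimizer for $\mathcal S$.*

Training only the first layer and the readout therefore reproduces the NN learning curve exactly, at finite $\gamma_l$, up to a sharp threshold. Past the threshold, the cheapest way to increase the scale is to put macroscopic weight on the top singular directions of the frozen product. This is the condensation mechanism of the spherical spin glass [15].

## IV. Learning curves at zero temperature

### A. Learning curve and interpolation threshold

**Theorem 2.** *Evaluate $g,e,h,\psi$ at $\tau_0$. If $\alpha>D_{\max}$, then*

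$$
\lim_{T\downarrow0}\epsilon=\frac{\alpha g}{\alpha-D_{\max}}-\eta^2 .\tag{7}
$$

*If $\alpha<D_{\max}$, then*

$$
\lim_{T\downarrow0}\epsilon=\frac{\alpha(g-h)}e-\eta^2+g\Big[\sum_{l=1}^k\frac\alpha{\gamma_l-\alpha}+\frac\alpha{\alpha+A}\Big],\tag{8}
$$

*where $A>-\min\{\alpha,\gamma_*\}$ is the unique solution of*

$$
\tilde\sigma^2\,\psi\,\Big(1+\frac A\alpha\Big)\Pi(A)=1,\qquad \tilde\sigma^2\equiv\frac{\sigma^2\alpha\tau_0}{g}.\tag{9}
$$

In particular, only the frozen layers that precede the first trained layer can move the interpolation threshold $\alpha=D_{\max}$.

For isotropic data with $\alpha<D_{\max}$, we have $\tau_0=(1-\alpha)/\alpha$, $g=1-\alpha+\eta^2$, and $e=h=\alpha(1-\alpha)$. Taking $\mathcal S=\{\ell+1\}$ in (7) and (8) gives the three branches of the RF learning curve of [1]. For the NN, the substitution $z=\alpha g/(\alpha+A)$ turns (9) into

$$
z^{\ell+1}=\sigma^2(1-\alpha)\prod_{l=1}^\ell\frac{(\gamma_l-\alpha)z+\alpha(1-\alpha+\eta^2)}{\gamma_l},
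$$

which is the polynomial found there. Both RS predictions are thus exact, and neither requires Gaussian covariates.

### B. Generalization gap and optimal choice of trained layers

**Corollary 2.** *Let $\ell\ge1$ and $\alpha<\min\{\rho((0,\infty)),\gamma_1,\dots,\gamma_\ell\}$. The following hold at zero temperature.*

1. *If $k\ge1$, adding layer $k$ to $\mathcal S$ strictly lowers the error. In particular, $\epsilon_{\rm NN}<\epsilon_{\rm RF}$.*
2. *If $\tilde\sigma>1$, the optimal sets $\mathcal S$ are exactly those containing both $1$ and $\ell+1$. If $\tilde\sigma=1$, they are exactly those containing $1$. If $\tilde\sigma<1$, the unique optimal set is $\{1\}$.*

The inequality $\epsilon_{\rm NN}<\epsilon_{\rm RF}$ was obtained in [1] for isotropic data, with one hidden layer or at large equal widths. Corollary 2 establishes it for every depth and covariance, throughout the phase in which both models interpolate.

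The threshold of §III D is also explicit at zero temperature. Take $\mathcal S=\{1,\ell+1\}$, $\ell\ge2$, and equal widths $\gamma$, so that $A_c=\gamma/(\ell-1)$. By (8) and (9), this model has the same error as the NN in the interpolating phase if and only if

$$
\tilde\sigma^2\ge\Big(1-\frac1\ell\Big)^{\ell}\Big(1+\frac{\gamma}{(\ell-1)\alpha}\Big)^{-1}.
$$

## V. RF and NN models at positive temperature

### A. Large-width behavior

Let $\delta=\sum_{l=1}^\ell1/\gamma_l$. For the LR model, $\epsilon_b$ depends on $s$ and $T$ only through $\lambda=T/s$. It is the risk $\mathcal R(\lambda)$ of ridge regression with penalty $\lambda$.

**Corollary 3.** *Fix $T>0$. For small $\delta$ the NN has a unique minimizer, and*

$$
\epsilon_{\rm RF}-\epsilon_{\rm NN}=\delta\,M\,\lambda\mathcal R'(\lambda)+\mathcal O(\delta^2),\qquad \lambda=T/\sigma^2,\tag{10}
$$

*where $M>0$ is evaluated for the LR model at $s=\sigma^2$. For isotropic data, $\mathcal R'(\lambda)$ has the sign of $\lambda-\eta^2$.*

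At positive temperature, the first-order agreement found in [1] therefore holds only at stationary points of the ridge risk. For isotropic data and any $0<T<\sigma^2\eta^2$, a sufficiently wide RF model generalizes strictly better than the corresponding NN.

### B. Optimal width

Write $\epsilon_{\rm LR}(s)=\epsilon_b(s)+\epsilon_v(s)$ for $k=0$.

**Corollary 4.** *Consider isotropic data with $T=\eta^2>0$ and $\sigma<1$, and an NN with $\ell\ge1$ and widths $t\gamma_1,\dots,t\gamma_\ell$. Its error tends to $\epsilon_{\rm LR}(1)$ as $t\downarrow0$ and to $\epsilon_{\rm LR}(\sigma^2)$ as $t\to\infty$. For all sufficiently small $t>0$, it is strictly less than $\epsilon_{\rm LR}(1)$.*

A finite width thus beats both extremes whenever $\epsilon_{\rm LR}(\sigma^2)\ge\epsilon_{\rm LR}(1)$. This holds if $\alpha$ is large and $\sigma$ is then taken small, since $\epsilon_{\rm LR}(0+)=1$ while $\epsilon_{\rm LR}(1)\to0$ as $\alpha\to\infty$.

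### C. Discontinuous learning curves

Consider isotropic data, fixed $T>0$, and a set $\mathcal S$ with $t_1=1$ and $m\ge3$. Put

$$
r=m-1,\qquad c=\lim_{A\to\infty}\frac{\Pi(A)}{A^r},\qquad \omega=c\,\sigma^2\Big(\frac\alpha T\Big)^m,\qquad \omega_c=\frac{r^{2r}}{(r-1)^{r-1}} .
$$

For the NN, $r=\ell$ and $c=(\gamma_1\cdots\gamma_\ell)^{-1}$.

**Theorem 3.**

1. *Let $\sigma\downarrow0$ with $\omega$ fixed. If $\omega<\omega_c$, the error tends to $1$. If $\omega>\omega_c$, it tends to $(1-D)^2$, where $D$ is the larger root in $(0,1)$ of $\omega D^{r-1}(1-D)^{r+1}=1$. At the same data densities, the error of the RF model tends to $1$ for every $\omega$.*
2. *For every sufficiently small $\sigma>0$, the learning curve has a jump discontinuity at some $\alpha_c(\sigma)$. As $\sigma\downarrow0$, we have $\alpha_c\sim T[\omega_c/(c\sigma^2)]^{1/m}$, and the left and right limits of the error at $\alpha_c$ tend to $1$ and $1/r^2$.*

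For example, the error of an NN with two hidden layers drops from nearly $1$ to nearly $1/4$ at $\alpha\approx T(16\gamma_1\gamma_2/\sigma^2)^{1/3}$. This happens at any fixed widths, including when the likelihood matches the label noise.

## VI. Discussion and conclusions

### A. Summary of results

- One scalar variational problem gives the learning curve for every temperature and set of trained layers. Replica symmetry holds whenever its minimizer is unique.
- Frozen layers before the first trained layer act as random features. Frozen layers between trained layers act as trained ones until a condensation threshold is reached.
- In the interpolating phase at zero temperature, the NN always outperforms the RF model, and training at most two layers is optimal.
- At positive temperature, the RF–NN gap can have either sign, a finite width can be optimal, and the learning curve can jump.

### B. Prior work

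The scale-mixture representation of a fully trained network is due to Zavatone-Veth and Pehlevan [4] and was developed by Bassetti *et al.* [5]. Large deviations of the mixing variables at fixed dataset size appear in [5,13]. For the NN, (6) is a data-averaged form of the kernel renormalization equations introduced by Li and Sompolinsky [2]; see also [11]. For isotropic data, it agrees with the RS equations in Appendix B of [1], which were solved there only as $T\downarrow0$. Hanin and Zlokapa [3] proved the NN case of (9) for the interpolating posterior. Extensions of their work to weakly nonlinear networks are given in [12].

We do not claim the formulas for $m=1$ as new. They belong to the theory of ridge regression with random features [6–10], and Appendix A rederives what we need. Lemma 3 is also classical [17]. The spectrum of a Gaussian matrix product [18] and the absence of outliers for polynomials in Gaussian matrices [19] are known, although we locate the spectral edge by a direct argument. Ziyin and Ueda [14] found a first-order transition in the minimum of the weight-decayed loss of deep linear networks. Theorem 3 shows that their mechanism persists in the full posterior, at positive $T$ and $\sigma$ and with frozen layers.

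To our knowledge, the new results are Theorem 1 for $m\ge2$, the formula (4) for partially trained networks and its consequences, and the comparisons in §§IV B and V.

### C. Outlook

Our results concern linear networks with scalar output and independent Gaussian weights. When $\Phi$ has several global minimizers, we show that the posterior concentrates on them, but we do not determine their relative weights. We also exclude the zero-temperature boundary $\alpha=D_{\max}$. It would be interesting to know how correlations within frozen layers, of the kind studied in [6], move the freezing transition.

## Appendix A: Gaussian regression at fixed scale

We use two standard facts. First, for a matrix with i.i.d. centered sub-Gaussian elements and dimensions $\mathcal O(d)$, the operator norm divided by $\sqrt d$ is almost surely bounded and has bounded moments of every order [20].

For the second, write $\mathbf A\simeq\mathbf B$ if $\operatorname{tr}\boldsymbol\Theta(\mathbf A-\mathbf B)\to0$ almost surely for each deterministic sequence $\boldsymbol\Theta$ of bounded trace norm.

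**Deterministic equivalent** (Rubio and Mestre [16], Theorem 1). *Let $\mathbf Z$ be $n\times N$, with $N/n$ converging in $(0,\infty)$ and with i.i.d. elements of mean zero, variance one, and a finite moment of order greater than eight. Let $\mathbf R\succeq0$ be deterministic with bounded norm. For $\lambda>0$,*

$$
\lambda\big(n^{-1}\mathbf R^{1/2}\mathbf Z^\top\mathbf Z\mathbf R^{1/2}+\lambda\big)^{-1}\simeq\tau_N(\mathbf R+\tau_N)^{-1},\tag{A1}
$$

*where $\tau_N>0$ is the unique solution of $\lambda=\tau_N[1-n^{-1}\operatorname{tr}\mathbf R(\mathbf R+\tau_N)^{-1}]$.*

Random matrices $\mathbf R$ independent of $\mathbf Z$ are handled by conditioning.

Consider a sequence of pairs $(\mathbf R,\mathbf u_*)$ with $\mathbf R\succeq0$, of dimension asymptotically proportional to $d$. Call it *convergent* if both norms are bounded and the limits

$$
D_{\mathbf R}(\kappa)=\lim\frac1d\operatorname{tr}\mathbf R(\mathbf R+\kappa)^{-1},\qquad g_{\mathbf R}(\kappa)=\eta^2+\lim\kappa\,\mathbf u_*^\top(\mathbf R+\kappa)^{-1}\mathbf u_*
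$$

exist for all $\kappa>0$. This is equivalent to weak convergence of the two associated spectral measures, and it suffices to check rational $\kappa$.

### 1. Products of frozen layers

**Lemma 1.** *Let $(\mathbf R,\mathbf u_*)$ be convergent. Let $\mathbf F$ be a product of a fixed number of independent standard Gaussian matrices, the $l$th having $n_l\sim\gamma_ld$ columns and being divided by $\sqrt{n_l}$. Put $\mathbf R'=\mathbf R^{1/2}\mathbf F\mathbf F^\top\mathbf R^{1/2}$. Almost surely, $(\mathbf R',\mathbf u_*)$ is convergent, with*

$$
D_{\mathbf R'}(\kappa)=D_{\mathbf R}(\tau),\qquad g_{\mathbf R'}(\kappa)=g_{\mathbf R}(\tau),\qquad \kappa=\tau\prod_l\Big(1-\frac{D_{\mathbf R}(\tau)}{\gamma_l}\Big).
$$

*Here $\tau>0$ is the unique solution with $D_{\mathbf R}(\tau)<\min_l\gamma_l$.*

*Proof.* On the stated range of $\tau$, the right side of the last equation increases strictly from $0$ to $\infty$. For one factor, it follows that $\tau_N\to\tau$ in (A1) with $\lambda=\kappa$. Taking $\boldsymbol\Theta=\mathbf I/d$ and $\boldsymbol\Theta=\mathbf u_*\mathbf u_*^\top$ gives the claim.

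For more factors, let $\mathbf G$ be the product of $\mathbf R^{1/2}$ and all factors except the last Gaussian matrix $\mathbf U$. Given $\mathbf G$, the matrix $\mathbf G\mathbf U$ has the law of $(\mathbf G\mathbf G^\top)^{1/2}$ times a standard Gaussian matrix. The claim follows by induction. ∎

### 2. Posterior expectations

Let $\mathbf Z$ have rows $\mathbf z_\mu^\top$, and set $\mathbf u=\boldsymbol\Sigma^{1/2}\mathbf w/\sqrt d$. Then $\mathbf y=\mathbf Z\mathbf u_*+\eta\boldsymbol\xi$ and $\mathcal E=\|\mathbf u-\mathbf u_*\|^2$. For a prior $\mathbf u\sim\mathcal N(0,\mathbf R/d)$, define

$$
\mathbf K=\mathbf Z\mathbf R\mathbf Z^\top/d,\qquad\mathbf C=\mathbf K+T,\qquad\mathbf G=\mathbf Z^\top\mathbf C^{-1}\mathbf Z/d .
$$

The posterior is Gaussian, with mean $\bar{\mathbf u}=\mathbf R\mathbf Z^\top\mathbf C^{-1}\mathbf y/d$ and covariance $\mathbf V=(\mathbf R-\mathbf R\mathbf G\mathbf R)/d$.

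**Lemma 2.** *Let $(\mathbf R,\mathbf u_*)$ be convergent, and let $\kappa>0$ solve $T=\kappa[\alpha-D_{\mathbf R}(\kappa)]$. Almost surely, with all functions evaluated at $\kappa$,*

$$
\frac1d\operatorname{tr}\mathbf K\mathbf C^{-1}\to D_{\mathbf R},\qquad \frac1d\mathbf y^\top\mathbf C^{-1}\mathbf y\to\frac{g_{\mathbf R}}\kappa,\qquad \operatorname{tr}\mathbf V\to\kappa D_{\mathbf R},
$$

$$
\|\bar{\mathbf u}-\mathbf u_*\|^2\to\frac{\alpha(g_{\mathbf R}-\kappa g_{\mathbf R}')}{\alpha-D_{\mathbf R}-\kappa D_{\mathbf R}'}-\eta^2 .
$$

*Proof.* The push-through identity gives

$$
\mathbf R^{1/2}\mathbf G\mathbf R^{1/2}=\mathbf I-T(\mathbf R^{1/2}\mathbf Z^\top\mathbf Z\mathbf R^{1/2}/d+T)^{-1}.
$$

If $\mathbf R^{-1}$ is bounded, (A1) applied to $(p/d)\mathbf R$ therefore yields $\mathbf G\simeq(\mathbf R+\kappa)^{-1}$. Replacing $\mathbf R$ by $\mathbf R+\varepsilon$ changes $\mathbf G$ by $\mathcal O(\varepsilon)$ in norm, because $\|\mathbf C^{-1}\|\le1/T$, and it changes $\kappa$ continuously. The equivalence thus holds for every $\mathbf R\succeq0$.

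The first and third limits follow. The first also gives $d^{-1}\operatorname{tr}\mathbf C^{-1}\to(\alpha-D_{\mathbf R})/T=1/\kappa$. Concentration of linear and quadratic forms in $\boldsymbol\xi$ gives

$$
\frac1d\mathbf y^\top\mathbf C^{-1}\mathbf y=\mathbf u_*^\top\mathbf G\mathbf u_*+\frac{\eta^2}d\operatorname{tr}\mathbf C^{-1}+o(1),
$$

which proves the second limit.

For the last limit, consider for small $|t|$ the concave function

$$
H(t)=\min_{\boldsymbol\zeta}\Big\{\|\boldsymbol\zeta\|^2+\frac{\|\mathbf Z\mathbf R^{1/2}\boldsymbol\zeta-\mathbf y\|^2}{Td}+t\|\mathbf R^{1/2}\boldsymbol\zeta-\mathbf u_*\|^2\Big\}.
$$

It satisfies $H(0)=\mathbf y^\top\mathbf C^{-1}\mathbf y/d$ and $H'(0)=\|\bar{\mathbf u}-\mathbf u_*\|^2$. Complete the square in the first and third terms. This shows that $H(t)$ equals $t\,\mathbf u_*^\top(1+t\mathbf R)^{-1}\mathbf u_*$ plus the value of $H(0)$ for the convergent pair

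$$
\big(\mathbf R(1+t\mathbf R)^{-1},\ (1+t\mathbf R)^{-1}\mathbf u_*\big).
$$

Let $\kappa_t$ be the value of $\kappa$ for this pair, and set $1/\hat\kappa=t+1/\kappa_t$. With $x_t=x/(1+tx)$, we have the identities

$$
\frac t{1+tx}+\frac1{(1+tx)^2(x_t+\kappa_t)}=\frac1{x+\hat\kappa},\qquad \frac{\kappa_tx_t}{x_t+\kappa_t}=\frac{\hat\kappa x}{x+\hat\kappa}.
$$

The second limit, applied to the new pair, now gives

$$
H(t)\to\frac{g_{\mathbf R}(\hat\kappa)}{\hat\kappa}-t\eta^2,\qquad\text{where}\qquad T=\frac{\alpha\hat\kappa}{1-t\hat\kappa}-\hat\kappa D_{\mathbf R}(\hat\kappa).
$$

This holds almost surely for all small rational $t$. At $t=0$, implicit differentiation gives $d\hat\kappa/dt=-\alpha\kappa^2/(\alpha-D_{\mathbf R}-\kappa D_{\mathbf R}')$, where the denominator is positive. By concavity, $H'(0)$ converges to the derivative of the limit, which is the stated expression. ∎

## Appendix B: Large deviations of the scale

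### 1. Reduction to Gaussian quadratic forms

Let $\mathbf v_j=\prod_{l>t_j}(\mathbf U_l/\sqrt{n_{l-1}})$, with the factors in increasing order and an empty product equal to one. Put $\boldsymbol\zeta_j=\mathbf U_{t_j}\mathbf v_j/\|\mathbf v_j\|$. Since $\mathbf v_j$ involves only later layers, the $\boldsymbol\zeta_j$ are independent standard Gaussian vectors given the frozen layers. Define

$$
\mathbf F=\frac{\mathbf U_1\cdots\mathbf U_k}{\sqrt{n_1\cdots n_k}},\qquad \mathbf B_j=\prod_{t_j<l<t_{j+1}}\frac{\mathbf U_l}{\sqrt{n_{l-1}}},\qquad \mathbf W_j=\frac{d}{n_{t_{j+1}-1}}\mathbf B_j^\top\mathbf B_j .
$$

Then

$$
\mathbf w=\sqrt s\,\mathbf F\boldsymbol\zeta_1,\qquad s=\sigma^2\|\mathbf v_m\|^2\prod_{j=1}^{m-1}q_j,\qquad q_j=\frac1d\boldsymbol\zeta_{j+1}^\top\mathbf W_j\boldsymbol\zeta_{j+1}.\tag{B1}
$$

The factor $\|\mathbf v_m\|^2$ is frozen. It is a product of variables $\chi^2_{n_l}/n_l$, so it tends to one almost surely. Write $\pi$ for prior probabilities conditional on the frozen layers.

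All large deviation principles (LDPs) below are on $(0,\infty)$ at speed $d/2$. We use the standard results in [21].

Let $\Pi$ be an increasing bijection from an interval $(-\gamma,\infty)$, with $0<\gamma\le\infty$, onto $(0,\infty)$. Say that a sequence of positive random variables has *profile* $\Pi$ if it satisfies an LDP with the good rate function

$$
J(q)=\int_{\Pi(0)}^q\Pi^{-1}(x)\frac{dx}{x}.
$$

*Profiles of independent variables multiply when the variables are multiplied.* Indeed, $J$ is strictly convex in $\log q$, with derivative $\Pi^{-1}(q)$. By the contraction principle, the rate of a product is the infimal convolution of the rates in the variable $\log q$. The infimum is attained where all derivatives take a common value $A$, and this value is also the derivative of the convolution.

**Lemma 3.** *Let $\mathbf W\succeq0$ be deterministic, of dimension $\mathcal O(d)$. Suppose that $d^{-1}\sum_i\delta_{\lambda_i(\mathbf W)}\to\mu$ with $\mu((0,\infty))>0$, and that $\|\mathbf W\|\to1/\theta_0\in(0,\infty)$. Put*

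$$
\Lambda(\theta)=-\int\log(1-\theta x)\,d\mu(x)\quad(\theta<\theta_0),\qquad q_0=\Lambda'(\theta_0-).
$$

*For standard Gaussian $\boldsymbol\zeta$, the variable $\boldsymbol\zeta^\top\mathbf W\boldsymbol\zeta/d$ satisfies an LDP with rate $J(q)=\sup_{\theta<\theta_0}[\theta q-\Lambda(\theta)]$. This rate satisfies $J'(\Lambda'(\theta))=\theta$, and $J'(q)=\theta_0$ for $q\ge q_0$.*

*Proof.* The scaled cumulant generating function is $-d^{-1}\log\det(1-\theta\mathbf W)$, which converges to $\Lambda(\theta)$ for $\theta<\theta_0$. The derivative $\Lambda'$ is an increasing bijection onto $(0,q_0)$. This gives the formulas for $J'$. Chernoff bounds on the two tails give the LDP upper bound.

For the lower bound at $q<q_0$, tilt the law by the $\theta$ with $\Lambda'(\theta)=q$. Under the tilted law, the variable has mean tending to $q$ and variance $\mathcal O(1/d)$. The usual change of measure gives the cost $J(q)$.

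For $q\ge q_0$, separate one top eigendirection. By the preceding argument, the other directions contribute a value near any $q'<q_0$ at cost $J(q')$. The remaining independent term $\|\mathbf W\|\zeta_1^2/d$ lies near $q-q'$ at cost $\theta_0(q-q')$. Letting $q'\uparrow q_0$ completes the proof. ∎

In particular, $\chi^2_{n_l}/n_l$ has profile $1+A/\gamma_l$.

### 2. Comparing quenched and annealed layers

**Lemma 4.** *For almost every realization of the frozen layers, $q_j$ has profile $P_j(\min\{A,A_j\})\max\{1,A/A_j\}$ under $\pi$.*

*Proof.* Write $P=P_j$ and $\varphi(A)=A/P(A)$. Since

$$
\varphi'(A)=\frac1{P(A)}\Big(1-\sum_{l=t_j}^{t_{j+1}-1}\frac A{\gamma_l+A}\Big),
$$

the function $\varphi$ is strictly increasing on $(0,A_j)$ and strictly decreasing beyond $A_j$.

*Step 1: the limiting spectrum.* Let $N=n_{t_{j+1}-1}$ and $\gamma=\lim N/d$. Apply Lemma 1 with $\mathbf R=(d/N)\mathbf I_N$ and the Gaussian product $\mathbf B_j^\top$. Here $D_{\mathbf R}(\tau)=\gamma/(1+\gamma\tau)$, or equivalently $\tau D_{\mathbf R}=1-D_{\mathbf R}/\gamma$. Hence $\mathbf W_j$ almost surely has a limiting spectral measure $\mu$, and

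$$
\kappa D_{\mathbf W_j}(\kappa)=P(-D_{\mathbf W_j}(\kappa)).
$$

Setting $\theta=-1/\kappa$, this reads

$$
\Lambda'(\theta)=P(A_\theta),\qquad A_\theta\equiv\theta\Lambda'(\theta)=\int\frac{\theta x\,d\mu(x)}{1-\theta x},\tag{B2}
$$

for all $\theta<0$.

*Step 2: an annealed bound.* If we also average over the frozen layers, rotational invariance shows that $q_j$ is a product of independent variables $\chi^2_{n_l}/n_l$, for $t_j\le l<t_{j+1}$. It then has profile $P$. Its rate $J_{\rm ann}$ satisfies $J_{\rm ann}(1)=0$ and $J_{\rm ann}'(P(A))=\varphi(A)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$
\limsup_{d\to\infty}\frac2d\log\pi(q_j>q)\le-J_{\rm ann}(q)\qquad\text{for all rational }q>1.\tag{B3}
$$

*Step 3: the spectral edge.* Fix a realization for which Steps 1 and 2 hold and $\|\mathbf W_j\|$ is bounded. Take any subsequence along which $\|\mathbf W_j\|$ converges, and write its limit, which is positive, as $1/\theta_0$.

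Both sides of (B2) are real-analytic on $(-\infty,\theta_0)$, so (B2) holds on this whole interval. Thus $\varphi(A_\theta)=\theta$ there. Since $A_\theta$ increases continuously from zero as $\theta$ runs over $[0,\theta_0)$, the function $\varphi$ is increasing on its range. Therefore $\bar A\equiv\lim_{\theta\uparrow\theta_0}A_\theta\le A_j$.

Suppose that $\bar A<A_j$. By Lemma 3, the quenched rate $J$ along the subsequence agrees with $J_{\rm ann}$ on $[1,P(\bar A)]$ and has constant slope $\varphi(\bar A)$ afterwards. The slope of $J_{\rm ann}$ continues to increase until $A=A_j$. Hence $J(q)<J_{\rm ann}(q)$ for some rational $q>P(\bar A)$. The LDP lower bound then contradicts (B3).

It follows that $\bar A=A_j$ and $\theta_0=\sup_{A>0}\varphi(A)$. This value does not depend on the subsequence, so Lemma 3 applies to the full sequence. It gives $qJ'(q)=A$ at $q=P(A)$ for $A\le A_j$, and $qJ'(q)=qA_j/P(A_j)$ for larger $q$. Inverting this function gives the stated profile. ∎

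By (B1), Lemma 4, and the product rule, $s$ almost surely satisfies an LDP under $\pi$ with the rate $I$ of (5). For $m=1$ this is immediate, since $s$ is then deterministic under $\pi$ and tends to $\sigma^2$.

We also need a moment bound. Since $\mathbb E(\chi^2_N)^d\le(N+2d)^d$,

$$
S\equiv(\mathbb E_\pi s^d)^{1/d}\le C\|\mathbf v_m\|^2\prod_j\|\mathbf W_j\| .\tag{B4}
$$

Thus $S$ is almost surely bounded and has bounded moments of every order.

## Appendix C: Proofs of Theorem 1 and Corollary 1

### 1. Fixed scale

Given $s$, the prior of $\mathbf u$ is $\mathcal N(0,s\mathbf R_1/d)$, where $\mathbf R_1=\boldsymbol\Sigma^{1/2}\mathbf F\mathbf F^\top\boldsymbol\Sigma^{1/2}$. Use the notation of Appendix A with $\mathbf R=s\mathbf R_1$. Gaussian integration gives

$$
\mathcal Z=\mathbb E_\pi\exp[-d\,\mathcal L_d(s)/2],\qquad \mathcal L_d(s)=\frac1d\log\det(1+\mathbf K/T)+\frac1d\mathbf y^\top\mathbf C^{-1}\mathbf y\ge0 .
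$$

By Lemma 1, $D_{\mathbf R}(\kappa)=D(\tau)$ and $g_{\mathbf R}(\kappa)=g(\tau)$, where $\kappa=s\tau\psi$. At fixed $s$, we have $d\log\kappa/d\log\tau=\chi$. The equation for $\kappa$ in Lemma 2 becomes (1), and that lemma gives

$$
\|\bar{\mathbf u}-\mathbf u_*\|^2\to\epsilon_b(s),\qquad \operatorname{tr}\mathbf V\to\epsilon_v(s),\qquad \frac1d\mathbf y^\top\mathbf C^{-1}\mathbf y\to\frac{ag}T,\qquad\frac1d\operatorname{tr}\mathbf K\mathbf C^{-1}\to D .
$$

Almost surely these limits hold for all rational $s>0$. The left sides, and the vector $\bar{\mathbf u}$, are Lipschitz on bounded sets of $s$, uniformly in $d$. This follows from the norm bounds and $\|\mathbf C^{-1}\|\le1/T$. The convergence is therefore locally uniform.

The log-determinant term vanishes at $s=0$. Its derivative in $s$ is $(sd)^{-1}\operatorname{tr}\mathbf K\mathbf C^{-1}$, which is bounded uniformly in $s$ and $d$. By dominated convergence and (3), the term converges to $L_0$. Hence $\mathcal L_d\to L$ locally uniformly.

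### 2. Concentration

Choose a compact interval in $(0,\infty)$ such that $I>\min\Phi+1$ outside its interior. Since $\mathcal L_d\ge0$, its complement contributes at most $\exp[-d(\min\Phi+1)/2+o(d)]$ to $\mathcal Z$.

On the interval, uniform convergence and Varadhan's lemma apply. They give $-(2/d)\log\mathcal Z\to\min\Phi$. They also show that the posterior mass of $s$ outside any neighborhood of $\mathcal M$ vanishes.

Given $s$ in a compact set, $\mathbf u$ is Gaussian with bounded mean and $\|\mathbf V\|=\mathcal O(1/d)$. Thus $\mathcal E$ has conditional mean $\|\bar{\mathbf u}-\mathbf u_*\|^2+\operatorname{tr}\mathbf V$ and conditional variance $\mathcal O(1/d)$. This proves part 1.

Given their scales $s$ and $s'$, the overlap of two samples has mean $(\bar{\mathbf u}(s)-\mathbf u_*)^\top(\bar{\mathbf u}(s')-\mathbf u_*)$ and variance $\mathcal O(1/d)$. If $\mathcal M=\{s_\star\}$, it therefore concentrates at $\epsilon_b(s_\star)$.

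### 3. Uniform integrability

The variational formula for $H(0)$ gives $\|\bar{\mathbf u}\|^2\le s\|\mathbf R_1\|\|\mathbf y\|^2/(Td)$. Together with $\mathbf V\preceq s\mathbf R_1/d$, this yields

$$
\langle\mathcal E^2\rangle\le C\big[1+\langle s^2\rangle\|\mathbf R_1\|^2(1+\|\mathbf y\|^2/d)^2\big].
$$

For $d\ge2$, we have $\langle s^2\rangle\le\langle s^d\rangle^{2/d}\le S^2\mathcal Z^{-2/d}$. Since $\pi(s\le2S)\ge1/2$,

$$
\mathcal Z^{-2/d}\le2\Big(1+\frac{2S\|\mathbf R_1\|\|\mathbf Z\|^2}{Td}\Big)^{p/d}\exp\Big(\frac{\|\mathbf y\|^2}{Td}\Big).
$$

The $y_\mu$ are independent and uniformly sub-Gaussian. For each fixed $t$, it follows that $\mathbb E\exp(t\|\mathbf y\|^2/d)=(1+\mathcal O(1/d))^p$ is bounded for large $d$.

By (B4) and Hölder's inequality, $\langle\mathcal E^2\rangle$ is bounded for large $d$, both almost surely and in expectation. Concentration therefore implies convergence of $\langle\mathcal E\rangle$ almost surely and in $L^1$. By the Cauchy–Schwarz inequality the same holds for the mean overlap, which equals $\mathcal E(\langle\mathbf w\rangle)$. This proves part 2.

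### 4. Uniqueness

Part 3 is trivial for $m=1$. For $m\ge2$, the function $L$ does not depend on $\sigma$, and $I$ is a strictly convex function of $\log s-\log\sigma^2$.

Let $s$ and $s'$ be minimizers for $\sigma<\sigma'$. Adding the two minimality inequalities and using strict convexity shows that $s\le s'$. The open intervals $(\min\mathcal M,\max\mathcal M)$ for different $\sigma$ are therefore disjoint, so only countably many are non-empty. ∎

### 5. Diverging depth

For the NN, the argument above used the hidden layers only through the LDP, the strict convexity of its rate in $\log s$, and the bound on $S$. Here $s/\sigma^2=\prod_l\chi^2_{n_l}/n_l$. Since the digamma function is $\log x+\mathcal O(1/x)$,

$$
\frac{\partial}{\partial A}\,\frac2d\log\mathbb E(s/\sigma^2)^{dA/2}=\sum_l\Big[\log\Big(1+\frac{dA}{n_l}\Big)+\mathcal O(1/n_l)\Big]\to\delta A,
$$

locally uniformly in $A$. The Gärtner–Ellis theorem gives the rate $[\log(s/\sigma^2)]^2/(2\delta)$, which corresponds to $\Pi(A)=\exp(\delta A)$. Taking $A=2$ bounds $S$. This proves the extension stated in §III C.

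### 6. Proof of Corollary 1

Both models have $k=0$, so they share $L$, $\epsilon_b$, and $\epsilon_v$. For $A>A_j$, we have $P_j(A)>AP_j(A_j)/A_j$, because $A/P_j(A)$ is strictly decreasing there. Hence $\Pi_{\mathcal S}\le\Pi_{\rm NN}$, with equality exactly when $A\le A_c$.

By (5), $I_{\mathcal S}\ge I_{\rm NN}$, with equality for $s\le\sigma^2\Pi_{\rm NN}(A_c)$. This proves part 1. For larger $s$, we have $I_{\mathcal S}'>I_{\rm NN}'$, so a stationary point for the NN is not stationary for $\mathcal S$. This proves part 2. ∎

## Appendix D: The zero-temperature limit

### 1. Proof of Theorem 2

We first show that $\tau\to\tau_0$ at every minimizer. Let $\bar x=\int x\,d\rho$. By (1), $D\le\bar x/\tau\le\bar x\alpha s/T$, and also $D\le\alpha$. Integrating (3) gives $L_0(\sigma^2)=\mathcal O(\log(1/T))$.

At $s=\sigma^2$, we have $\tau\to\tau_0$ as $T\downarrow0$, so $T\Phi(\sigma^2)\to(ag)(\tau_0)$. At a minimizer, $ag\le T\Phi\le T\Phi(\sigma^2)$, because $L_0$ and $I$ are non-negative. Since $ag$ is strictly increasing in $\tau$, the claim follows.

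Suppose that $\alpha>D_{\max}$. Then $a\to\alpha-D_{\max}>0$, so $\epsilon_v\to0$. If $\tau_0=0$, then $e,h\to0$ by dominated convergence. If $\tau_0>0$, then $D\to\min_{1\le l\le k}\gamma_l$ and $\chi\to\infty$. In either case $e/\chi$ and $h/\chi$ vanish, and (2) gives (7).

Suppose that $\alpha<D_{\max}$. Then $\tau_0>0$, $a\to0$, and $\Delta\to e>0$. Hence $\epsilon_b$ tends to (8) without the term $\alpha g/(\alpha+A)$. By (1), $\epsilon_v=s\tau\psi D$. For $m=1$, this tends to $g\tilde\sigma^2\psi$, which equals $\alpha g/(\alpha+A)$ by (9).

For $m\ge2$, equations (1), (3), and (6) give

$$
s\,[A(s)+D]=sM=\frac{eg+ah}{\tau\psi\Delta}\to\frac g{\tau_0\psi}>0 .
$$

As $A(s)$ increases from $-\gamma_*$ to $\infty$, this keeps $s$ in a compact subset of $(0,\infty)$. Every limit point solves $s[A(s)+\alpha]=g/(\tau_0\psi)$, which is (9). The left side is strictly increasing wherever it is positive, so the solution is unique. Finally, $\epsilon_v\to s\tau_0\psi\alpha=\alpha g/(\alpha+A)$. ∎

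### 2. Proof of Corollary 2

Let $A$ and $A'$ solve (9) for $\mathcal S$ and for $\mathcal S\cup\{k\}$. Write $\gamma=\gamma_k$ and $C=\tilde\sigma^2\prod_{l=1}^{k-1}(1-\alpha/\gamma_l)$, and let $\Pi$ refer to $\mathcal S$. Adding layer $k$ multiplies $\Pi$ by $1+A/\gamma$, so

$$
x\equiv\frac\alpha{\alpha+A}=C\Big(1-\frac\alpha\gamma\Big)\Pi(A),\qquad x'\equiv\frac\alpha{\alpha+A'}=C\Big(1+\frac{A'}\gamma\Big)\Pi(A').
$$

Since $A'>-\alpha$, these equations give $(\alpha+A')\Pi(A')<(\alpha+A)\Pi(A)$. Thus $A'<A$ and $\Pi(A')\le\Pi(A)$. It follows that $x\ge x'(\gamma-\alpha)/(\gamma+A')$, and hence

$$
x'-x\le x'\,\frac{\alpha+A'}{\gamma+A'}=\frac\alpha{\gamma+A'}<\frac\alpha{\gamma-\alpha}.
$$

By (8), the error strictly decreases. Starting from $\{\ell+1\}$ and applying this $\ell$ times gives $\epsilon_{\rm NN}<\epsilon_{\rm RF}$.

By part 1, an optimal set has $k=0$. Among such sets, the error is a strictly decreasing function of the root of $\tilde\sigma^2(1+A/\alpha)\Pi(A)=1$. There are three cases.

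- If $\tilde\sigma=1$, the root is always zero.
- If $\tilde\sigma>1$, the root is negative. For $A<0$, the function $\Pi(A)=\prod_{l=1}^{t_m-1}(1+A/\gamma_l)$ depends only on $t_m$ and strictly decreases with it. The root is largest exactly when $t_m=\ell+1$.
- If $\tilde\sigma<1$, the root is positive. For $A>0$, we have $\Pi(A)\ge1$, with equality only if $m=1$. The root is largest exactly when $\mathcal S=\{1\}$. ∎

## Appendix E: Detailed analysis at positive temperature

Unless stated otherwise, the functions in this appendix are those for $k=0$. For isotropic data, they reduce to

$$
D=\frac1{1+\tau},\qquad e=h=D(1-D),\qquad g=1-D+\eta^2,\qquad s=\frac{TD}{(1-D)(\alpha-D)},
$$

$$
\epsilon_b=\frac{\alpha[(1-D)^2+\eta^2]}{\alpha-D^2}-\eta^2,\qquad \frac{d\epsilon_b}{dD}=\frac{2\alpha D\,(\eta^2-T/s)}{(\alpha-D^2)^2}.\tag{E1}
$$

### 1. Proof of Corollary 3

Since $h\le g$, we have $0<M\le\alpha g(\infty)/T$. Thus $M-D$ is bounded uniformly in $s$. By (5) and (6), every minimizer for the NN satisfies

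$$
\log(s/\sigma^2)=\sum_{l=1}^\ell\log\Big(1+\frac{M-D}{\gamma_l}\Big)=\delta(M-D)+\mathcal O(\delta^2).
$$

For small $\delta$, all solutions lie near $\sigma^2$. There the sum has derivative $\mathcal O(\delta)$ in $\log s$, so the solution is unique. Writing a dot for $s\,\partial_s$ at $s=\sigma^2$, we obtain

$$
\epsilon_{\rm NN}=\epsilon_{\rm LR}(\sigma^2)+\delta(M-D)(\dot\epsilon_b+\dot\epsilon_v)+\mathcal O(\delta^2).
$$

For the RF model, (1) shows that $\tau$ takes its LR value at the scale $\sigma^2\psi=\sigma^2[1-\delta D+\mathcal O(\delta^2)]$. In addition, $\chi=1+\delta e+\mathcal O(\delta^2)$. From (2), at $\chi=1$,

$$
\dot\epsilon_v=\frac{T\alpha e}{a\Delta},\qquad e\,\frac{\partial\epsilon_b}{\partial\chi}=\frac{\alpha e(eg+ah)}{\Delta^2}=M\dot\epsilon_v .
$$

Therefore

$$
\epsilon_{\rm RF}=\epsilon_{\rm LR}(\sigma^2)+\delta\big[M\dot\epsilon_v-D(\dot\epsilon_b+\dot\epsilon_v)\big]+\mathcal O(\delta^2).
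$$

Subtracting and using $\dot\epsilon_b=-\lambda\mathcal R'(\lambda)$ gives (10). The sign for isotropic data follows from (E1), because $D$ decreases with $\lambda$. ∎

### 2. Proof of Corollary 4

For isotropic data with $\eta^2=T=s\tau a$, equation (3) simplifies to

$$
sL'(s)=\frac{D(e+aD)}{s\Delta}\,(s-1).
$$

Thus $L$ is strictly decreasing below $1$ and strictly increasing above it. Multiplying all widths by $t$ multiplies $I$ by $t$. The signs of $L'$ and $I'$ force every minimizer of $L+tI$ into the open interval $(\sigma^2,1)$. The minimizers tend to $1$ as $t\downarrow0$ and to $\sigma^2$ as $t\to\infty$.

By (E1), $\epsilon_b'(1)=0$, while $\epsilon_v'(1)>0$. Hence $\epsilon_{\rm LR}(s)<\epsilon_{\rm LR}(1)$ for $s$ slightly below $1$. ∎

### 3. Proof of Theorem 3

Use $D\in(0,1)$ as the variable. Let $\sigma\downarrow0$ with $\omega$ converging in $(0,\infty)$, so that $\alpha\to\infty$. By (2) and (E1), the error at $D$ is $(1-D)^2+\mathcal O(1/\alpha)$, uniformly in $D$. Moreover,

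$$
\frac T\alpha\Phi-1-\eta^2=-D+\frac T\alpha I(s)+\frac T\alpha L_0+\mathcal O(1/\alpha),\tag{E2}
$$

where $L_0$ is non-negative and uniformly bounded on compact subsets of $(0,1)$.

*The limiting problem.* As $A\to\infty$, we have $\Pi(A)\sim cA^r$ and $A\Pi'(A)/\Pi(A)\to r$. Hence $I(s)\sim rA(s)\sim r[s/(c\sigma^2)]^{1/r}$ as $s/\sigma^2\to\infty$. It follows that (E2) converges, locally uniformly on $(0,1)$, to

$$
\Psi_\omega(D)=-D+r\Big[\frac{D}{\omega(1-D)}\Big]^{1/r}.
$$

Expression (E2) is everywhere at least $-D-o(1)$, which controls sequences with $D\to0$. Minimizers cannot approach $1$, because $I$ is increasing for $s>\sigma^2$ and $\Psi_\omega(1-)=\infty$. Every limit point of minimizers therefore minimizes $\Psi_\omega$ on $[0,1)$.

For $D>0$, we have $\Psi_\omega(D)\le0$ exactly when $\omega D^{r-1}(1-D)\ge r^r$. The left side is largest at $D=1-1/r$. Consequently, the only minimizer for $\omega<\omega_c$ is $0$, and the minimizers for $\omega=\omega_c$ are $0$ and $1-1/r$.

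For $\omega>\omega_c$, the minimum is negative and is attained in the interior. Since $\Psi_\omega'(D)<0$ exactly when $\omega D^{r-1}(1-D)^{r+1}>1$, it is attained at the larger root stated in the theorem. That root exceeds $1-1/r$.

For the RF model, (1) gives $1/\tau\le\sigma^2\alpha/T\to0$. Hence $D,e,h\to0$, $\chi\to1$, and $g\to1+\eta^2$, so its error tends to $1$. This proves part 1.

*The jump at fixed $\sigma$.* Differentiating $\Phi$ first in $\alpha$ at fixed $D$, and then in $D$, gives

$$
\partial_D\partial_\alpha\Phi=-\frac1T-\frac{\partial_DA}{\alpha-D}-\frac{D+A}{(\alpha-D)^2}.
$$

Since $\partial_DA>0$ and $A>-\gamma_*$, this is negative whenever $\alpha>1+\sqrt{\gamma_*T}$. For small $\sigma$, that condition holds throughout the window $\omega\in[\omega_c/2,2\omega_c]$. As in Appendix C 4, the minimizers are then non-decreasing in $\alpha$, and are unique for all but countably many $\alpha$.

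Let $\alpha_c$ be the supremum of the $\alpha$ in this window that have a minimizer $D<1/4$. By the limits just established, $\alpha_c$ is interior to the window for small $\sigma$, and its value of $\omega$ tends to $\omega_c$.

By monotonicity, the minimizers have one-sided limits $D_-\le1/4\le D_+$ at $\alpha_c$. By continuity of $\Phi$, both are minimizers at $\alpha_c$. As $\sigma\downarrow0$, their limit points minimize $\Psi_{\omega_c}$, so $D_-\to0$ and $D_+\to1-1/r$. The corresponding errors tend to $1$ and $1/r^2$. They are therefore different for all small $\sigma$, which proves part 2. ∎
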